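\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\blacksquare$}

\title{Orthogonal matrices at two flops per degree of freedom\\ and application to PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many arithmetic operations are needed to apply a fixed $d\times d$ orthogonal matrix to a vector. The dense product uses about $2d^2$ and a factorization into Givens rotations about $3d^2$. We show that the answer is $(1+o(1))d^2$, that is, two operations for each degree of freedom of the orthogonal group. Our algorithm is exact, works for every orthogonal matrix after polynomial-time preprocessing, and loses only $O(\log d)$ bits in floating point. For almost every orthogonal matrix, no arithmetic algorithm is asymptotically faster. The same law holds for symmetric matrices. In PCA, projecting a vector and reconstructing it together cost asymptotically as much as the dense projection alone.
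\end{abstract}

\section{Introduction}

In spectral methods an orthogonal matrix is often computed once and then applied to many vectors, so the cost that matters is that of one application after arbitrary preprocessing. Rusu and Rosasco \cite{RR} lower this cost by approximating the matrix with a product of $g$ extended Givens transformations. They compare matrix structures by the number of operations spent per free parameter, which is six for their factorization. They also observe that a random $d\times d$ orthogonal matrix has too many parameters to be applied exactly in fewer than order $d^2$ operations \cite[Remark~4]{RR}. This raises a basic question. What does a degree of freedom cost? In particular, is an orthogonal matrix, which has half the parameters of a general matrix, any cheaper to apply?

The classical representations suggest that it is not. Householder reflectors and fast Givens rotations need four flops per parameter, hence $2d^2$ in total, just like the dense product \cite{GVL}. For a symmetric matrix, too, the usual algorithms halve the storage and leave the flop count unchanged. Multiplications alone can be halved, for any matrix by Winograd's identity \cite{Win}, and for symmetric matrices by the bilinear algorithms of Ye and Lim \cite{YL} and of Solomonik and Demmel \cite{SD}. For real matrices these methods pay for the saving with extra additions. We know of no earlier bound $(2-c)d^2$, with $c>0$, on the total number of operations for real orthogonal or real symmetric matrices.

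In this paper we show that \emph{two flops per degree of freedom are asymptotically necessary and sufficient} (Theorems~\ref{thm:main} and~\ref{thm:pca}). The algorithm rests on two ideas. First, for any matrix $\mb A$, the two products $\mb{Ax}$ and $\mb A^T\mb y$ can be computed together at asymptotically the cost of one, additions included. Second, a sequence of Householder reflectors uses each vector twice, and the second use waits for the result of the first. A summation by parts removes this dependence, so that the first idea applies.

The first idea combines two known tools: Pan's aggregation of products \cite{Pan}, and the theorem of Brockett and Dobkin \cite{BD} that an $n\times n$ matrix can be applied to a few vectors with $n^2+o(n^2)$ multiplications (see also \cite{Cop}). Our contributions are the way of nesting these tools that also removes the extra additions, and the reduction of orthogonal matrices to the resulting primitive. The lower bounds are short variants of classical dimension counts \cite[Chapter~5]{BCS}.

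The method also applies to principal component analysis (PCA). It gives the optimal leading term for a projection on $p$ principal directions and for a product with a rank-$p$ covariance matrix. All our savings are asymptotic. The lower-order terms decay slowly, and we claim no speedup at practical sizes.

Section 2 presents the algorithm, Section 3 shows that it is optimal and stable, and Section 4 treats PCA. The proofs are in the supplementary materials.

\section{The proposed algorithm}

A \emph{program} is a sequence of operations $+,-,\times,\div$, each counted as one flop. Every operand is an input, a stored real constant or an earlier result, and no divisor is identically zero. A program is \emph{linear} if it only adds or subtracts linear forms and multiplies them by constants. For a real matrix $\mb M$, let $\cost(\mb M)$ be the least number of flops of a program computing $\mb x\mapsto\mb{Mx}$. The program and its constants may depend on $\mb M$. Our upper bounds on $\cost$ are all attained by linear programs.

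We write $\log$ for $\log_2$, $\mb E_{ij}=\mb e_i\mb e_j^T$, and
\[
\eta(n)=\frac{(\log\log n)^3}{\log n}\qquad(n\ge16).
\]
All constants hidden in $O(\cdot)$ are absolute.

\subsection{The basic building blocks}

Fix a block size $r$. If $\mb B$ is partitioned into $r\times r$ blocks $\mb B_{ij}$, let $\mb B^\circ$ be the matrix whose block $(j,i)$ is $\mb B_{ij}$. The blocks are moved as in a transposition, but they are not themselves transposed. For conformally partitioned vectors $\bs\xi,\bs\zeta$, put $\mb t_{ij}=\mb B_{ij}(\bs\xi_j+\bs\zeta_i)$. Then
\begin{equation}\label{eq:agg}
(\mb B\bs\xi)_i=\sum_j\mb t_{ij}-\Big(\sum_j\mb B_{ij}\Big)\bs\zeta_i,
\qquad
(\mb B^\circ\bs\zeta)_j=\sum_i\mb t_{ij}-\Big(\sum_i\mb B_{ij}\Big)\bs\xi_j,
\end{equation}
where the matrices in parentheses are precomputed. This is the aggregation identity \cite{Pan,SD}. For $r=1$ it gives the products with $\mb B$ and $\mb B^T$, but spends four flops per entry and saves nothing. For large $r$ it spends only about $2+2/r$ flops per entry, but it applies $\mb B^\circ$ where we want $\mb B^T$.

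The second building block repairs this. Every $r\times r$ matrix satisfies $\mb M^T=\sum_{s,t}\mb E_{st}\mb M\mb E_{st}$, so
\begin{equation}\label{eq:inner}
\mb A^T\mb y=\sum_{s,t=1}^r(\mb I\otimes\mb E_{st})\,\mb A^\circ\,(\mb I\otimes\mb E_{st})\,\mb y .
\end{equation}
One product with $\mb A^T$ thus becomes $r^2$ products with $\mb A^\circ$. The third building block makes these additional vectors almost free. It is a version of the Brockett--Dobkin theorem \cite{BD}, for which we include a proof.

\begin{lemma}[Several vectors at once]\label{lem:many}
Let $L\ge9$ and $\nu\ge1$ be integers, $m=2^{L\nu}$ and $k=2^\nu$. There are
$R\le m^2(1+18L^{-1}\ln L)^\nu$
linear functionals $\lambda_\rho$ and vectors $\mb u_\rho,\mb v_\rho\in\{0,\pm1\}^{km}$ such that
\[
\mb I_k\otimes\mb M=\sum_{\rho=1}^R\lambda_\rho(\mb M)\,\mb u_\rho\mb v_\rho^T
\qquad\text{for all }\mb M\in\R^{m\times m}.
\]
The coefficients of each $\lambda_\rho$ are integers of absolute value at most $m^2$.
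\end{lemma}

We use Lemma~\ref{lem:many} on the coarsest partition of the matrix, identity \eqref{eq:agg} on an intermediate one, and the dense product on the $r\times r$ blocks. With this ordering, the additions caused by the extra vectors are spread over the large intermediate blocks. We can therefore let $r$ grow.

\begin{theorem}[A matrix and its transpose for the price of one]\label{thm:two}
Let $\mb A\in\R^{n\times n}$, $n\ge16$ and $\mu\le\log n$. There is a linear program that computes all the products $\mb{Ax}_1,\dots,\mb{Ax}_\mu$ and $\mb A^T\mb y_1,\dots,\mb A^T\mb y_\mu$ with $(2+O(\eta(n)))\,n^2$ flops in total.
\end{theorem}

\subsection{The proposed one-pass algorithm}

Fix vectors $\mb y_1,\dots,\mb y_p\in\R^d$, scalar functions $\phi_1,\dots,\phi_p$ and $\theta\in\{0,1\}$. The associated \emph{sweep} takes $\mb x\in\R^d$ and computes
\begin{equation}\label{eq:sweep}
s_i=\mb y_i^T\Big(\mb x+\theta\sum_{l<i}c_l\mb y_l\Big),\quad c_i=\phi_i(s_i)\quad(i=1,\dots,p),
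\qquad
\mb x_{\rm out}=\mb x+\sum_{i=1}^pc_i\mb y_i .
\end{equation}
For $\theta=1$, unit vectors $\mb y_i$ and $\phi_i(s)=-2s$, this is a product of Householder reflectors. For $\theta=0$ it is a projection followed by a reconstruction. Theorem~\ref{thm:two} does not apply directly, since the coefficient of $\mb y_i$ is known only after the product with $\mb y_i^T$.

Group the vectors into $d\times b$ matrices $\mb Y_1,\dots,\mb Y_q$, where $q=\lceil p/b\rceil$, and group the coefficients into $\mb c_1,\dots,\mb c_q\in\R^b$. The last group is padded with zeros. Set $\mb Y_0=\mb Y_{q+1}=\mb 0$ and
\[
\mb B_j=\mb Y_j-\mb Y_{j-1},\qquad \mb w_j=\mb c_1+\dots+\mb c_j,\qquad\mb w_0=\mb0 .
\]
Summation by parts gives $\sum_{j=1}^q\mb Y_j\mb c_j=-\sum_{j=1}^{q+1}\mb B_j\mb w_{j-1}$. The vector that multiplies $\mb B_j$ now involves earlier groups only, so it is available when we need the product with $\mb B_j^T$. This leads to Algorithm~\ref{alg}.

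\begin{algorithm}[t]
\caption{A sweep in one pass}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Stored:} the programs of Theorem~\ref{thm:two} for $b\times b$ tiles covering the nonzero rows of each $\mb B_j$, and the $b\times b$ matrices $\mb G_j=\mb Y_j^T\mb Y_j$ and $\mb K_j=\mb Y_j^T\mb B_j$.
\Statex \textbf{Input:} $\mb x\in\R^d$. \quad\textbf{Output:} $s_1,\dots,s_p$ and $\mb x_{\rm out}$ from \eqref{eq:sweep}.
\State $\mb z\gets\mb x$, \ $\mb w\gets\mb0\in\R^b$, \ $\mb t\gets\mb0\in\R^b$.
\For{$j=1$ \textbf{to} $q+1$}
\State Compute together $\mb f=\mb B_j\mb w$ and $\mb g=\mb B_j^T\mb z$ (if $\theta=0$, take $\mb g=\mb B_j^T\mb x$ instead).
\State $\mb z\gets\mb z-\mb f$, \ $\mb t\gets\mb t+\mb g-\theta\mb K_j\mb w$. \ If $j=q+1$, return $\mb x_{\rm out}=\mb z$.
\State $\bs\sigma\gets\mb t+\theta\mb G_j\mb w$.
\State For $i=1,\dots,b$ and $a=(j-1)b+i$: \ $s_a\gets\sigma_i+\theta\sum_{l<i}(\mb G_j)_{il}(\mb c_j)_l$, \ $(\mb c_j)_i\gets\phi_a(s_a)$.
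\State $\mb w\gets\mb w+\mb c_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The cost of a sweep]\label{thm:sweep}
Let $16\le b\le p$, and let $n_j$ be the number of nonzero rows of $\mb B_j$. Algorithm~\ref{alg} computes \eqref{eq:sweep} exactly. Run on $\mu\le\log b$ inputs at once, it uses
\[
(2+O(\eta(b)))\;b\sum_{j=1}^{q+1}n_j+O(\mu pb)
\]
flops in total, besides one evaluation of each $\phi_i$ per input.
\end{theorem}

\begin{rem}[Preprocessing]
The programs in this paper are constructed with polynomially many arithmetic operations, comparisons and square roots. The construction needs a Householder or symmetric triangular factorization, the small Gram matrices above, and integer combinations of matrix entries.
\end{rem}

\section{Analysis of the proposed algorithm}

We start with the lower bound. Let $\tau(\mb M)$ be the largest number of entries of $\mb M$ that are algebraically independent over $\mathbb Q$. This number plays the role of the degrees of freedom of a single matrix.

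\begin{theorem}[A general lower bound]\label{thm:low}
Every $\mb M\in\R^{m\times d}$ satisfies $\cost(\mb M)\ge2\tau(\mb M)-m$.
\end{theorem}

The proof uses the transcendence argument of Motzkin and Belaga \cite[Chapter~5]{BCS} twice. For a generic matrix it gives $2md-m$, which is exactly the cost of the dense product. Our main result is that it is asymptotically tight for orthogonal matrices as well.

\begin{theorem}[The cost of an orthogonal matrix]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For $d\ge256$, every $d\times d$ orthogonal matrix $\mb U$ satisfies
\[
\cost(\mb U)\le(1+O(\eta(d)))\,d^2 .
\]
If $\mb U$ is Haar distributed, then $\cost(\mb U)\ge d^2-2d$ almost surely.
\item[(ii)] Let $256\le\ell\le d$ and $N=d\ell-\ell(\ell+1)/2$. Every orthogonal $\mb U$ with $U_{ij}=0$ for $j>i+\ell$ satisfies $\cost(\mb U)\le(2+O(\eta(\ell)))N$. Some such $\mb U$ has $\cost(\mb U)\ge2N-d$.
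\end{enumerate}
\end{theorem}

\begin{rem}[Products of few Givens transformations]
Part (ii) reaches the nearly linear regime studied in \cite{RR}. Suppose that $\mb U$ makes $\ell$ passes of rotations or reflectors over the coordinate pairs $(1,2),(2,3),\dots,(d-1,d)$, in this order. It has $g=\ell(d-1)$ factors and the zero pattern in (ii). As soon as $\ell\to\infty$, for instance when $g\approx d\log d$, it can be applied with $(2+o(1))g$ flops instead of $6g$.
\end{rem}

\begin{rem}[Several vectors]
By Theorem~\ref{thm:sweep}, the upper bound in (i) also covers the total cost of applying $\mb U$ to $\lfloor\frac12\log d\rfloor$ vectors at once.
\end{rem}

\subsection{Approximation and rounding errors}

Neither half of Theorem~\ref{thm:main}(i) depends on infinite precision. The lower bound persists for linear programs whenever the permitted error is $d^{-\omega(1)}$. The covering argument is in the spirit of Frerix and Bruna \cite{FB}, who treat products of Givens rotations.

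\begin{theorem}[Accurate approximations are no cheaper]\label{thm:approx}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<\epsilon<1/2$, and let $\mb U$ be Haar distributed. With probability at least $1-d^{-d^2}$, every linear program whose matrix $\bar{\mb U}$ satisfies $\|\mb U-\bar{\mb U}\|_F\le\epsilon$ uses more than
\[
d^2-3d-C\,d^2\,\frac{\log d}{\log(1/\epsilon)}
\]
flops. The matrix $\bar{\mb U}$ need not be orthogonal, and the constants of the program need not be bounded.
\end{theorem}

In the other direction, $O(\log d)$ guard bits suffice for our algorithm. For reflectors, line 6 of Algorithm~\ref{alg} is a linear map $\mb c_j=\mb T_j\bs\sigma$. We apply it by storing $\mb T_j$, as in the compact WY form \cite{SVL}.

\begin{theorem}[Stability]\label{thm:stab}
There is an absolute constant $C$ with the following property. Run the program of Theorem~\ref{thm:main}, with correctly rounded constants, in the standard floating-point model with unit roundoff $\varepsilon_{\rm m}\le d^{-C}$. Its output differs from $\mb{Ux}$ by at most $d^C\varepsilon_{\rm m}\|\mb x\|_2$ in Euclidean norm.
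\end{theorem}

\section{Application: PCA projection and reconstruction}

Let $\mb U_p\in\R^{d\times p}$ hold $p$ orthonormal principal directions, and let the diagonal matrix $\bs\Lambda$ hold their variances. The operations repeated on new data are the projection $\mb U_p^T\mb x$, the reconstruction $\mb U_p\mb U_p^T\mb x$, and the product with the truncated covariance $\mb U_p\bs\Lambda\mb U_p^T$.

\begin{theorem}[The cost of PCA operators]\label{thm:pca}
In (i) and (ii), let $256\le p\le d$ and $N=dp-p(p+1)/2$.
\begin{enumerate}
\item[(i)] Every $\mb U_p$ with orthonormal columns satisfies $\cost(\mb U_p^T)\le(2+O(\eta(p)))N$. If $\mb U_p$ is uniformly distributed, then $\cost(\mb U_p^T)\ge2N-p$ almost surely.
\item[(ii)] Every symmetric $d\times d$ matrix $\mb S$ of rank at most $p$ satisfies $\cost(\mb S)\le(2+O(\eta(p)))N$. If $\mb U_p$ is uniformly distributed and $\bs\Lambda$ has distinct nonzero diagonal entries, then almost surely
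\[
\cost(\mb U_p\bs\Lambda\mb U_p^T)\ge2N-d,\qquad \cost(\mb U_p\mb U_p^T)\ge2p(d-p)-d .
\]
\item[(iii)] Let $\mb Y\in\R^{d\times p}$ be arbitrary, with $n=\min(d,p)\ge256$, and let $\phi$ act coordinatewise. The vectors $\mb Y^T\mb x$ and $\mb Y\phi(\mb Y^T\mb x)$ can be computed together with $(2+O(\eta(n)))\,dp$ flops and one evaluation of each coordinate of $\phi$. For almost every $\mb Y$, the first vector alone needs $2dp-p$ flops.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the standard algorithms}

Table~\ref{tab} lists the leading terms. Part (ii) with $p=d$ shows that every real symmetric matrix can be applied with $(1+o(1))d^2$ flops.

Part (iii) allows a nonlinearity between the two products. With $\mb Y=\mb U_p$ it covers reconstruction from thresholded scores. With a data matrix $\mb Y$ it covers a step $\mb x\mapsto\mb Y\mb Y^T\mb x$ of the power method. It also covers the gradient of an objective $\sum_if_i(\mb y_i^T\mb x)$, as in least squares or logistic regression. Once the data have been preprocessed, the linear algebra in this gradient costs asymptotically no more than computing the predictions $\mb y_i^T\mb x$.

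\begin{table}[t]
\centering
\caption{Leading terms of the flop counts as $d,p\to\infty$. The lower bounds hold for almost every matrix of the given type.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Operation & Standard & This paper & Lower bound\\
\midrule
$\mb{Ux}$, $\mb U$ orthogonal & $2d^2$ & $d^2$ & $d^2$\\
$\mb{Sx}$, $\mb S$ symmetric & $2d^2$ & $d^2$ & $d^2$\\
$\mb U_p^T\mb x$ & $2dp$ & $2dp-p^2$ & $2dp-p^2$\\
$\mb U_p\bs\Lambda\mb U_p^T\mb x$ & $4dp-2p^2$ & $2dp-p^2$ & $2dp-p^2$\\
$\mb U_p\mb U_p^T\mb x$, $p=o(d)$ & $4dp$ & $2dp$ & $2dp$\\
$\mb Y^T\mb x$ and $\mb Y\phi(\mb Y^T\mb x)$ & $4dp$ & $2dp$ & $2dp$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Orthogonality and symmetry halve the arithmetic of a matrix-vector product, just as they halve the storage, and no further saving in the leading term is possible. The same count of two flops per degree of freedom governs PCA projections and low-rank covariances.

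Three questions remain open. The first is whether the relative overhead $\eta(d)$ can be replaced by a negative power of $d$, which would be a step toward a practical method. The second concerns the projector $\mb U_p\mb U_p^T$ when $p$ is proportional to $d$, where our upper and lower bounds differ. The third is whether an arbitrary product of $g\gg d$ Givens transformations can be applied with $(2+o(1))g$ flops.

\begin{thebibliography}{99}\small
\bibitem{BD} R.~W. Brockett and D.~Dobkin. On the number of multiplications required for matrix multiplication. \emph{SIAM J. Comput.}, 5:624--628, 1976.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CEK} J.~N. Cooper, R.~B. Ellis, and A.~B. Kahng. Asymmetric binary covering codes. \emph{J. Combin. Theory Ser. A}, 100:232--249, 2002.
\bibitem{Cop} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 11:467--471, 1982.
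\bibitem{FB} T.~Frerix and J.~Bruna. Approximating orthogonal matrices with effective Givens factorization. arXiv:1905.05796, 2019.
\bibitem{GVL} G.~H. Golub and C.~F. Van~Loan. \emph{Matrix Computations}. Johns Hopkins University Press, 3rd edition, 1996.
\bibitem{Hig} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.
\bibitem{Pan} V.~Ya. Pan. New fast algorithms for matrix operations. \emph{SIAM J. Comput.}, 9:321--342, 1980.
\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.
\bibitem{RR} C.~Rusu and L.~Rosasco. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697, 2019.
\bibitem{SVL} R.~Schreiber and C.~Van~Loan. A storage-efficient WY representation for products of Householder transformations. \emph{SIAM J. Sci. Stat. Comput.}, 10:53--57, 1989.
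\bibitem{SD} E.~Solomonik and J.~Demmel. Fast bilinear algorithms for symmetric tensor contractions. \emph{Comput. Methods Appl. Math.}, 21:211--231, 2021.
\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{Win} S.~Winograd. A new algorithm for inner product. \emph{IEEE Trans. Comput.}, C-17:693--694, 1968.
\bibitem{YL} K.~Ye and L.-H. Lim. Fast structured matrix computations: tensor rank and Cohn--Umans method. arXiv:1601.00292, 2016.
\end{thebibliography}

\newpage
\section*{Supplementary materials}

\pf{Lemma~\ref{lem:many}}
First let $\nu=1$. The four rank-one matrices
\[
\mb F_0=\mb E_{11},\quad \mb F_1=\mb E_{12},\quad \mb F_2=\mb E_{21},\quad
\mb F_3=(\mb e_1+\mb e_2)(\mb e_2-\mb e_1)^T
\]
form a basis of $\R^{2\times2}$, with $\mb E_{22}=\mb F_0-\mb F_1+\mb F_2+\mb F_3$. Let $\bs\omega=\mb e_1\otimes\mb e_1+\mb e_2\otimes\mb e_2$. Expanding the second factor of $\bs\omega\bs\omega^T=\sum_{i,j}\mb E_{ij}\otimes\mb E_{ij}$ in this basis gives
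\begin{equation}\label{eq:omega}
\bs\omega\bs\omega^T=\mb I_2\otimes\mb F_0+(\mb E_{12}-\mb E_{22})\otimes\mb F_1+(\mb E_{21}+\mb E_{22})\otimes\mb F_2+\mb E_{22}\otimes\mb F_3 .
\end{equation}
For a word $\alpha\in\{0,1,2,3\}^L$, put $\mb F_\alpha=\mb F_{\alpha_1}\otimes\dots\otimes\mb F_{\alpha_L}$ and $Z(\alpha)=\{l:\alpha_l=0\}$. The $\mb F_\alpha$ have rank one and form a basis of $\R^{m\times m}$.

Let $\mathcal C$ be a family of subsets of $\{1,\dots,L\}$. It plays the role of an asymmetric covering code \cite{CEK}. Call $\alpha$ \emph{covered} if $Z(\alpha)\setminus\{l\}\in\mathcal C$ for some $l\in Z(\alpha)$. Call it \emph{special} if $Z(\alpha)\in\mathcal C$ or if it is not covered. Number the tensor factors of $\R^2\otimes\R^m$ from $0$ to $L$, and list the following rank-one matrices.
\begin{itemize}
\item For each special $\alpha$, the four matrices $\mb E_{ij}\otimes\mb F_\alpha$.
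\item For each other $\alpha$, choose $l$ as in the definition of a covered word. List the matrix $\mb W_\alpha$ that acts as $\bs\omega\bs\omega^T$ on the factors $0$ and $l$, and as $\mb F_{\alpha_{l'}}$ on every other factor $l'$.
\end{itemize}
Each listed matrix has the form $\mb u\mb v^T$ with $\mb u,\mb v\in\{0,\pm1\}^{2m}$.

We claim that every $\mb I_2\otimes\mb F_\alpha$ is a combination of listed matrices with coefficients in $\{0,\pm1\}$. This is clear for special $\alpha$. Otherwise, \eqref{eq:omega} expresses $\mb W_\alpha-\mb I_2\otimes\mb F_\alpha$ through the three words obtained by replacing $\alpha_l$ with $1$, $2$ or $3$. Their zero set is $Z(\alpha)\setminus\{l\}\in\mathcal C$, so they are special, and the claim follows. Each matrix unit of $\R^{m\times m}$ is in turn a combination of the $m^2$ matrices $\mb F_\alpha$ with coefficients in $\{0,\pm1\}$. By linearity we get the required identity, with integer coefficients bounded by $m^2$.

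To bound the length of the list, put each subset in $\mathcal C$ independently with probability $\pi=4L^{-1}\ln L<1$. A uniformly random word is not covered with probability
\[
\mathbb E\,(1-\pi)^{|Z(\alpha)|}=(1-\pi/4)^L\le1/L .
\]
Hence for some $\mathcal C$ the fraction of special words is at most $\pi+1/L$. The method of conditional expectations finds such a family in time $2^{O(L)}$. The list then has at most $m^2(1+4\pi+4/L)\le m^2(1+18L^{-1}\ln L)$ members.

For general $\nu$, take the tensor product of $\nu$ copies of the identity and reorder the factors. This proves the statement for $\mb M=\mb M_1\otimes\dots\otimes\mb M_\nu$, and hence for all $\mb M$ by linearity.\epf

\pf{Theorem~\ref{thm:two}}
We may assume that $n$ is large. Let $r$ be the power of two in $[\log n,2\log n)$, and set
\[
k=r^3,\qquad \nu=\log k,\qquad L=\Big\lfloor\frac{\log n}{3\nu}\Big\rfloor,\qquad m=2^{L\nu}\le n^{1/3},\qquad h=\Big\lceil\frac n{mr}\Big\rceil .
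\]
Pad $\mb A$ with zeros to the size $n'=mhr\le n+mr$. By \eqref{eq:inner}, the $\mu$ products with $\mb A^T$ reduce to $\mu r^2\le k$ products with $\mb A^\circ$ and $\mu rn'$ additions. It therefore suffices to compute $(\mb I_k\otimes\mb A)\mb x$ and $(\mb I_k\otimes\mb A^\circ)\mb y$ for $\mb x,\mb y\in\R^{kn'}$.

Write $\mb A=\sum_{i,j=1}^m\mb E_{ij}\otimes\mb A_{ij}$ with blocks $\mb A_{ij}$ of size $hr$, and precompute $\mb D_\rho=\sum_{i,j}\lambda_\rho(\mb E_{ij})\mb A_{ij}$. Lemma~\ref{lem:many} gives the first of the identities
\begin{equation}\label{eq:both}
\mb I_k\otimes\mb A=\sum_{\rho=1}^R\mb u_\rho\mb v_\rho^T\otimes\mb D_\rho,
\qquad
\mb I_k\otimes\mb A^\circ=\sum_{\rho=1}^R\mb v_\rho\mb u_\rho^T\otimes\mb D_\rho^\circ .
\end{equation}
The second follows by applying $\circ$ to the first, because $(\mb M\otimes\mb D)^\circ=\mb M^T\otimes\mb D^\circ$ whenever $r$ divides the size of $\mb D$. For each $\rho$, the program does the following.
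\begin{enumerate}
\item It forms $\bs\xi=(\mb v_\rho^T\otimes\mb I_{hr})\mb x$ and $\bs\zeta=(\mb u_\rho^T\otimes\mb I_{hr})\mb y$, with at most $2km\cdot hr$ flops.
\item It computes $\mb D_\rho\bs\xi$ and $\mb D_\rho^\circ\bs\zeta$ by \eqref{eq:agg}. Each of the $h^2$ vectors $\mb t_{ij}$ takes $r+(2r^2-r)=2r^2$ flops. Each of the $2h$ output blocks takes at most $hr+2r^2$ more.
\item It adds $\mb u_\rho\otimes\mb D_\rho\bs\xi$ and $\mb v_\rho\otimes\mb D_\rho^\circ\bs\zeta$ to the two outputs, with at most $2km\cdot hr$ flops.
\end{enumerate}
The outputs are correct by \eqref{eq:both}. The total number of flops is at most
\[
2R(hr)^2\Big(1+\frac1r+\frac2h+\frac{2km}{hr}\Big)
\le2n'^2\Big(1+\frac{18\ln L}{L}\Big)^{\nu}\Big(1+\frac1r+\frac2h+\frac{2km}{hr}\Big).
\]
Since $\nu=O(\log\log n)$, we have $\nu L^{-1}\ln L=O(\eta(n))$. Moreover $1/r\le1/\log n$, $1/h\le rn^{-2/3}$, $km/(hr)\le kn^{-1/3}$ and $n'/n\le1+rn^{-2/3}$. The bound is therefore $(2+O(\eta(n)))n^2$, and this also absorbs the $\mu rn'$ additions.\epf

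\pf{Theorem~\ref{thm:sweep}}
Let $\mb c_j$ be the true coefficients from \eqref{eq:sweep}, with $\mb c_{q+1}=\mb0$. Define
\[
\mb x_j=\mb x+\sum_{i\le j}\mb Y_i\mb c_i,\qquad \mb z_j=\mb x_j-\mb Y_j\mb w_j .
\]
Then $\mb z_0=\mb x$, $\mb z_{q+1}=\mb x_{\rm out}$, and
\begin{equation}\label{eq:z}
\mb z_j=\mb x_{j-1}-\mb Y_j\mb w_{j-1}=\mb z_{j-1}-\mb B_j\mb w_{j-1}.
\end{equation}
Put $\mb t_j=\mb Y_j^T\mb x$ if $\theta=0$, and $\mb t_j=\mb Y_j^T\mb z_j$ if $\theta=1$. In both cases $\mb t_0=\mb0$. In the first case $\mb t_j=\mb t_{j-1}+\mb B_j^T\mb x$. In the second, \eqref{eq:z} gives
\[
\mb t_j=\mb t_{j-1}+\mb B_j^T\mb z_{j-1}-\mb K_j\mb w_{j-1},
\qquad
\mb t_j+\mb G_j\mb w_{j-1}=\mb Y_j^T\mb x_{j-1}.
\]
Suppose that iteration $j$ starts from $(\mb z_{j-1},\mb w_{j-1},\mb t_{j-1})$. Line 4 then produces $\mb z_j$ and $\mb t_j$. Line 5 produces $\mb Y_j^T\mb x$ if $\theta=0$, and $\mb Y_j^T\mb x_{j-1}$ if $\theta=1$. Line 6 adds the terms of \eqref{eq:sweep} that come from the current group, so it produces the correct scores and $\mb c_j$. Line 7 produces $\mb w_j$. Correctness follows by induction.

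The nonzero rows of $\mb B_j$ fit into at most $n_j/b+1$ tiles. For all $\mu$ inputs together, a tile costs $(2+O(\eta(b)))b^2$ flops by Theorem~\ref{thm:two}. Adding its results to $\mb z$ and $\mb t$ costs $2\mu b=O(\eta(b)b^2)$ more. The rest of an iteration costs $O(\mu b^2)$. Summing over $j$ and using $(q+1)b\le3p$ gives the bound.\epf

\medskip\noindent\textbf{A consequence used below.}
Suppose that $p\le d$ and that each $\mb y_i$ vanishes outside the coordinates $i-1,\dots,i+\ell$. The nonzero rows of $\mb B_j$ then have indices between $(j-2)b$ and $\min(d,jb+\ell)$. Hence $n_j\le\min(\ell,d-i)+2b+1$ whenever $(j-1)b<i\le jb$. Sum this over $i\le p$, and use $n_j\le d$ for the at most $2b$ indices $p<i\le(q+1)b$. Theorem~\ref{thm:sweep} shows that the sweep costs at most
\begin{equation}\label{eq:stair}
(2+O(\eta(b)))\sum_{i=1}^p\min(\ell,d-i)+O(\mu db)
\end{equation}
flops. Linear functions $\phi_i$ add only $\mu p$ flops to this.

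\pf{Theorem~\ref{thm:low}}
Take a program for $\mb M$, and replace each operation on two constants by its value. Let $N_1$ of the remaining operations have one constant operand, and let $N_2$ have none.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the $N_1$ constant operands. The outputs lie in $\mathbb K(\mb x)$, and so do their partial derivatives. The entries of $\mb M$ therefore lie in $\mathbb K(\mb x)\cap\R=\mathbb K$, which gives $\tau(\mb M)\le N_1$.

Next fix a point at which no divisor vanishes, and consider the gradients of all inputs and results at this point. We build a list of vectors, starting with $\mb e_1,\dots,\mb e_d$, such that every gradient is a real multiple of a listed vector. An operation with a constant operand only rescales a gradient, so it needs no new vector. Any other operation has a gradient in the span of two listed vectors. After possibly exchanging them, this gradient is a multiple of $\mb v+\gamma\mb v'$ for some real $\gamma$, and we append this vector. At the end, all listed vectors have entries that are integer polynomials in $N_2$ numbers $\gamma$. Each of the $m$ rows of $\mb M$ is a multiple of a listed vector. Hence $\tau(\mb M)\le N_2+m$.

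Adding the two inequalities gives $N_1+N_2\ge2\tau(\mb M)-m$.\epf

\medskip
We prove Theorem~\ref{thm:pca} next, since Theorem~\ref{thm:main} uses the same construction.

\pf{Theorem~\ref{thm:pca}}
\emph{Upper bound in (i).} We use Householder's reduction. Suppose that $\mb H_{i-1}\cdots\mb H_1\mb U_p$ has first columns $\mb e_1,\dots,\mb e_{i-1}$, and let $\mb a$ be its $i$th column. Then $\mb a$ is a unit vector that vanishes in the first $i-1$ coordinates. Put $\mb y_i=(\mb a-\mb e_i)/\|\mb a-\mb e_i\|_2$, or $\mb y_i=\mb0$ if $\mb a=\mb e_i$. The matrix $\mb H_i=\mb I-2\mb y_i\mb y_i^T$ fixes $\mb e_1,\dots,\mb e_{i-1}$ and maps $\mb a$ to $\mb e_i$. After $p$ steps, $\mb U_p^T\mb x$ consists of the first $p$ coordinates of $\mb H_p\cdots\mb H_1\mb x$. This is a sweep with $\theta=1$ and $\phi_i(s)=-2s$. Apply \eqref{eq:stair} with $\ell=d$ and $b=\lceil\sqrt p\rceil$. The sum there equals $N$, and $\eta(b)=O(\eta(p))$ and $db=O(\eta(p)N)$.

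\emph{Upper bound in (ii).} A nonzero symmetric matrix $\mb S$ has a nonsingular principal submatrix $\mb S_{II}$ with $|I|\in\{1,2\}$. Subtracting $\mb S_{:,I}\mb S_{II}^{-1}\mb S_{I,:}$ lowers the rank by $|I|$, clears the rows and columns in $I$, and preserves zero rows and columns. By diagonalizing $\mb S_{II}^{-1}$, the subtracted matrix is a sum of $|I|$ terms $\pm\mb y\mb y^T$, where each $\mb y$ vanishes on the coordinates cleared earlier. Repeat this, and number the coordinates in the order in which they are cleared. We get $\mb S=\sum_{i=1}^p\pm\mb y_i\mb y_i^T$, where $\mb y_i$ vanishes in the first $i-2$ coordinates and some $\mb y_i$ may be zero. Then $\mb{Sx}=\mb x_{\rm out}-\mb x$ for the sweep with $\theta=0$ and $\phi_i(s)=\pm s$. Conclude by \eqref{eq:stair} as before.

\emph{Upper bound in (iii).} Apply Theorem~\ref{thm:sweep} with $\theta=0$ and $b=\lceil\sqrt n\rceil$, and subtract $\mb x$ from the output. Here $b\sum_jn_j\le(p+2b)d$, and $b(d+p)=O(dp/\sqrt n)$.

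\emph{Lower bounds.} Let $\mb M$ have a density with respect to the volume measure of a smooth $t$-dimensional submanifold of a matrix space. Then $\tau(\mb M)\ge t$ almost surely. Indeed, the manifold is covered by countably many open sets on each of which some $t$ entries are coordinates. In these coordinates, each of the countably many nonzero rational polynomials vanishes only on a null set.

The manifolds of matrices $\mb U_p$, of rank-$p$ orthogonal projectors and of all matrices $\mb Y$ have dimensions $N$, $p(d-p)$ and $dp$. Finally, the columns of $\mb U_p$ are unit eigenvectors for simple eigenvalues of $\mb U_p\bs\Lambda\mb U_p^T$. Their entries are therefore algebraic over the field generated by the entries of that matrix, so $\tau(\mb U_p\bs\Lambda\mb U_p^T)\ge\tau(\mb U_p)$. Theorem~\ref{thm:low} now gives all four lower bounds.\epf

\pf{Theorem~\ref{thm:main}}
Part (i) is Theorem~\ref{thm:pca}(i) with $p=d$ and $\mb U_d=\mb U^T$.

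For (ii), column $j$ of $\mb U^T$ vanishes below row $j+\ell$. The Householder reduction above preserves this pattern. Indeed, by induction $\mb y_i$ is supported on $i,\dots,i+\ell$, so $\mb H_i$ changes only these rows of the columns $j\ge i$. Now \eqref{eq:stair} with $p=d$ and $b=\lceil\sqrt\ell\rceil$ gives the upper bound, since $\sum_{i=1}^d\min(\ell,d-i)=N$.

For the lower bound, let $\mb y_i$ be supported on $i,\dots,\min(d,i+\ell)$ and have $i$th entry $1$. Choose the $N$ remaining entries of these vectors to be algebraically independent. Put $\mb H_i=\mb I-2\mb y_i\mb y_i^T/(\mb y_i^T\mb y_i)$ and $\mb U^T=\mb H_1\cdots\mb H_d$. Then $\mb U^T\mb e_i=\mb H_1\cdots\mb H_i\mb e_i$, so $\mb U$ has the required zero pattern. Moreover,
\[
\mb H_{i-1}\cdots\mb H_1\mb U^T\mb e_i-\mb e_i=-2\mb y_i/(\mb y_i^T\mb y_i).
\]
Dividing this vector by its $i$th entry recovers $\mb y_i$. By induction, all entries of the $\mb y_i$ lie in the field generated by the entries of $\mb U$. Thus $\tau(\mb U)\ge N$, and Theorem~\ref{thm:low} applies.\epf

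\pf{Theorem~\ref{thm:approx}}
Let $t=d(d-1)/2$. We first show that a Frobenius ball of radius $\delta$ around an orthogonal matrix has Haar measure at most $(2d\delta)^t$. Consider the skew-symmetric matrices $\mb X$ whose entries above the diagonal are multiples of $2\delta$ in $[0,1/d]$. There are at least $(2d\delta)^{-t}$ of them, and each has $\|\mb I-\mb X\|_2\le\sqrt2$. Their Cayley transforms $2(\mb I-\mb X)^{-1}-\mb I$ are orthogonal, and two of them are at distance
\[
2\|(\mb I-\mb X)^{-1}(\mb X-\mb X')(\mb I-\mb X')^{-1}\|_F\ge\|\mb X-\mb X'\|_F>2\delta .
\]
The balls around them are disjoint and have equal measure, which proves the claim.

Let $s$ be the bound in the theorem. We may assume $s\ge0$. Put $\kappa=\lfloor s/2\rfloor+d\le t$. A linear program with at most $s$ flops has at most $s/2$ multiplications, or at most $s/2$ additions and subtractions. Use the first or the second parametrization from the proof of Theorem~\ref{thm:low}, respectively. Either way, its matrix lies in the image of a polynomial map $P:\R^\kappa\to\R^{d\times d}$ of degree at most $\kappa$. The map is determined by the wiring of the program and the exchanges made in that proof, so there are $d^{O(d^2)}$ possible maps.

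Warren's theorem, in the form that allows zero signs \cite{War,PR}, states that $M\ge\kappa$ real polynomials of degree at most $D$ in $\kappa$ variables have at most $(8eDM/\kappa)^\kappa$ sign patterns. Apply it to the polynomials $P_{ij}-a$, where $a$ runs over the multiples of $\epsilon$ in $[-2,2]$. Here $d^2\le M\le5d^2/\epsilon$, so each map has at most $(40ed^2/\epsilon)^\kappa$ patterns.

A matrix within $\epsilon$ of an orthogonal matrix has entries in $(-3/2,3/2)$. Two such matrices with the same pattern differ by at most $\epsilon$ in every entry. The orthogonal matrices approximated with a given pattern therefore form a set of diameter at most $(d+2)\epsilon$. The probability that $\mb U$ has an approximation with at most $s$ flops is thus at most
\[
d^{O(d^2)}\,(40ed^2/\epsilon)^\kappa\,\big(2d(d+2)\epsilon\big)^t\le d^{C_0d^2}\epsilon^{\,t-\kappa}
\]
for an absolute constant $C_0$. Since $t-\kappa\ge\frac C2d^2\log d/\log(1/\epsilon)$, the choice $C=2C_0+2$ makes this at most $d^{-d^2}$.\epf

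\pf{Theorem~\ref{thm:stab}}
We first bound $\mb T_j$. Index the vectors of group $j$ by $1,\dots,b$, and let $\mb a_i=\sum_{l\le i}c_l\mb y_l$. For an arbitrary $\bs\sigma$, line 6 gives $c_i=-2(\sigma_i+\mb y_i^T\mb a_{i-1})$, so $\mb a_i=\mb H_i\mb a_{i-1}-2\sigma_i\mb y_i$. Taking $\bs\sigma$ to be a coordinate vector shows that the entries of $\mb T_j$ are at most $4$ in absolute value. Also, $\mb Q_j=\mb I+\mb Y_j\mb T_j\mb Y_j^T$ is the product of the reflectors in the group, so it is orthogonal. Set $\mb T_{q+1}=\mb0$.

Iteration $j$ applies a linear map $\mathcal M_j$ to the state $(\mb z,\mb w,\mb t)$. We bound products of these maps on arbitrary states, including those that do not arise in exact arithmetic. For a state after iteration $j$, use the coordinates
\[
\mb x_j=\mb z+\mb Y_j\mb w,\qquad \bs\delta_j=\mb t-\mb Y_j^T\mb z,\qquad \mb w_j=\mb w .
\]
This change of coordinates and its inverse have norm $d^{O(1)}$. Substituting into lines 3--7 gives
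\[
\bs\delta_j=\bs\delta_{j-1},\qquad
\mb x_j=\mb Q_j\mb x_{j-1}+\mb Y_j\mb T_j\bs\delta_{j-1},\qquad
\mb w_j=\mb w_{j-1}+\mb T_j(\mb Y_j^T\mb x_{j-1}+\bs\delta_{j-1}).
\]
So $\bs\delta_j$ is constant, $\|\mb x_j\|_2$ grows at most linearly in $j$, and $\|\mb w_j\|_2$ at most quadratically, with coefficients $d^{O(1)}$. Hence every product $\mathcal M_j\cdots\mathcal M_{i+1}$ has norm at most some $K=d^{O(1)}$.

By the proof of Theorem~\ref{thm:two}, one iteration consists of a bounded number of successive matrix-vector products, with zero entries skipped. By Lemma~\ref{lem:many} and the bound on $\mb T_j$, their dimensions and entries are $d^{O(1)}$. We use the standard rounding bound for such products \cite[Chapter~3]{Hig}. After enlarging $K$, it shows that for $\varepsilon_{\rm m}\le1/K$ one iteration adds an error of at most $K\varepsilon_{\rm m}$ times the norm of the computed state it starts from.

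Let $E$ be the largest error in any computed state. Exact states have norm at most $K\|\mb x\|_2$, and there are at most $d$ iterations. Therefore
\[
E\le dK^2\varepsilon_{\rm m}\,(K\|\mb x\|_2+E).
\]
If $\varepsilon_{\rm m}\le1/(2dK^2)$, this gives $E\le2dK^3\varepsilon_{\rm m}\|\mb x\|_2$.\epf

\end{document}
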